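# CAN ONE SECOND MOMENT BOUND THE AUDIT? A SHORT PROOF OF THE RESOLVE RESPONSE COST THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RESOLVE is a sequential test of whether a language model's most probable answer passes a fixed evaluator. Its authors prove that it is anytime valid and that its uncapped version needs at most $(1+o(1))\log(1/\alpha)/\mathcal I_\Lambda$ responses in expectation, where $\alpha$ is the error level and $\mathcal I_\Lambda$ is the best available rate of evidence growth. We give a short proof of this cost theorem under its original hypotheses. One deterministic inequality accounts for online discovery, and one second moment controls all competing answers, even countably many. The proof needs no concentration inequality, truncation of the answer space or restart at a random time. It also gives an explicit bound at every error level that depends on the response distribution through only two probabilities. The same elementary stopping inequality proves the validity theorem.

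## 1 INTRODUCTION

Voting over repeated language model responses, known as self-consistency (Wang et al., 2023), eventually selects a most probable answer, whether or not that answer is acceptable. Anonymous (2026) introduced RESOLVE to test whether this limiting winner passes a fixed evaluator. The test opens a betting account for each candidate answer when it first appears. Using the pairwise bets of CITE (Ota et al., 2026), the account plays its candidate against the most frequent answer of the opposite label.

That paper proves two theorems. Its Theorem 4.1 controls false reports under continuous inspection by a standard supermartingale argument. Its Theorem 4.3 bounds the expected number of responses and carries most of the technical work, so we treat it as the main theorem.

The cost theorem has two difficulties. The best account opens at a random time with a random weight, and it may face infinitely many opponents. The original proof, the only one we know, restarts the process at discovery. It then splits the opponents into a finite set and a light remainder, applies Hoeffding's inequality to each part and sums conditional tail probabilities. We ask

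*Can the same leading constant be obtained without estimating any tail probability?*

It can. An account open by time $t$ has index at most $t$ and misses only one occurrence of its candidate, so discovery has a deterministic price. All counts lie within a single Euclidean distance $D_t$ of their means. The variances of the category indicators sum to at most one, so $D_t^2$ grows by at most one per response on average. Stopping at the threshold then gives a quadratic inequality for the square root of the expected cost.

The last step is classical. It uses Wald's second-moment identity (Wald, 1947; Chow et al., 1965) much as Hoeffding (1960) did for the maximum of two stopped sums. What we add is the reduction of RESOLVE, with its discovery weights and countable answer space, to that step. Appendix B gives further attribution.

This note makes three contributions.

- We prove the response cost theorem at full strength from a pathwise inequality and a variance computation.
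- We obtain from the same proof a bound at every error level, uniform over distributions with the same two leading masses.
- We shorten the validity proof, keeping its original idea and covering the capped and uncapped monitors together.

## 2 Population Label and Audit Objective

The setting and the procedure in this section and the next are those of Anonymous (2026).

Responses $X_1,X_2,\ldots$ are i.i.d. on a countable set $\mathcal A$ of categories, with masses $p_x=\mathbb P(X_1=x)$. A fixed evaluator $h:\mathcal A\to\{0,1\}$ splits $\mathcal A$ into the classes $\mathcal A_c=h^{-1}(c)$. Put

$$m_c=\sup_{x\in\mathcal A_c}p_x .$$

Maxima and suprema over an empty class are zero. A positive $m_c$ is attained, since only finitely many masses exceed $m_c/2$.

Fix a direction $c\in\{0,1\}$, which we mostly omit from the notation. The audit tests the null $m_c\le m_{1-c}$ against $m_c>m_{1-c}$. We write

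$$N_t(x)=\sum_{k=1}^t\mathbb 1\{X_k=x\},\qquad \mathcal F_t=\sigma(X_1,\ldots,X_t).$$

## 3 The RESOLVE Evidence Process

**Accounts.** Let $K(t)\le t$ be the number of distinct label-$c$ categories among the first $t$ responses. The $j$th such category is $R_j$, and it first appears at time $T_j$. Account $j$ is open at time $t$ if $j\le K(t)$. Its supporting and opposing counts are then

$$C_{t,j}=N_t(R_j)-1,\qquad M_{t,j}=\max_{b\in\mathcal A_{1-c}}\big[N_t(b)-N_{T_j}(b)\big].$$

For a bet $\lambda\in(0,1)$, the account has value

$$G_{t,j}(\lambda)=\begin{cases}(1+\lambda)^{C_{t,j}}(1-\lambda)^{M_{t,j}},& j\le K(t),\\ 1,& j>K(t).\end{cases}\tag{1}$$

In particular, an account still equals one at the moment it opens.

**Mixture and crossing time.** Fix a finite or countable grid $\Lambda\subset(0,1)$ and two probability vectors, $(v_\lambda)_{\lambda\in\Lambda}$ and $(w_j)_{j\ge0}$. The weight $w_0$ is never bet. For $\alpha\in(0,1)$, define

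$$E_t=w_0+\sum_{j\ge1}\sum_{\lambda\in\Lambda}w_jv_\lambda G_{t,j}(\lambda),\qquad \tau(\alpha)=\inf\{t\ge0:E_t\ge1/\alpha\},\tag{2}$$

with $\inf\varnothing=\infty$. Since $E_0=1$, we have $\tau(\alpha)\ge1$.

This form includes both versions of RESOLVE. The capped monitor has $w_j=0$ for all $j$ beyond the cap. The ideal uncapped process has $w_0=0$.

## 4 Statistical Guarantees

We state validity, then response cost, and then compare the two cost proofs. Both theorems rest on one elementary fact. A process that gains at most $\kappa$ per step in conditional mean gains at most $\kappa\,\mathbb E[\sigma]$ in mean by a bounded stopping time $\sigma$ (Lemma A.1). Validity uses $\kappa=0$ and cost uses $\kappa=1$.

### 4.1 Anytime Validity from One Increment

The following statement contains Theorem 4.1 of Anonymous (2026) and its uncapped counterpart.

**Theorem 4.1.** *If $m_c\le m_{1-c}$, then $\mathbb P(\tau(\alpha)<\infty)\le\alpha$ for every $\alpha\in(0,1)$ and every choice of grid and weights in (2).*

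As in the original proof, we let every account play against one most probable opponent, which can only raise the evidence. We then compute the increment of the whole mixture directly. It is a finite sum of bets with nonpositive means, so no separate construction for each discovery time is needed. Appendix A.2 contains the argument.

### 4.2 Response Cost from One Second Moment

Write $p=m_c$ and $q=m_{1-c}$, and set

$$\ell_\lambda=p\log(1+\lambda)+q\log(1-\lambda),\qquad L_\lambda=\log\frac{1+\lambda}{1-\lambda},\qquad \mathcal I_\Lambda(p,q)=\sup_{\lambda\in\Lambda}\ell_\lambda .$$

Here $\ell_\lambda$ is the mean log gain of the best candidate against its strongest opponent. The factor $L_\lambda$ measures how sensitive log evidence is to deviations in the two counts.

**Theorem 4.2.** *Let $w_0=0$, $w_j=6/(\pi^2j^2)$ for $j\ge1$, and $v_\lambda>0$ for all $\lambda\in\Lambda$. Suppose $p>q$ and $\mathcal I_\Lambda(p,q)>0$. For every $\alpha\in(0,1)$ and every $\lambda\in\Lambda$ with $\ell_\lambda>0$,*

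$$\mathbb E[\tau(\alpha)]\le\left(\sqrt{\frac{1}{\ell_\lambda}\log\frac{8}{\alpha v_\lambda}}+\frac{2+L_\lambda}{\ell_\lambda}\right)^{2}.\tag{3}$$

*Consequently,*

$$\limsup_{\alpha\downarrow0}\frac{\mathbb E[\tau(\alpha)]}{\log(1/\alpha)}\le\frac1{\mathcal I_\Lambda(p,q)}.\tag{4}$$

Conclusion (4) is Theorem 4.3 of Anonymous (2026), with the same hypotheses. Infinite support, an infinite grid, ties within either label and $q=0$ are all allowed.

The proof shows that log evidence is at least $\ell_\lambda t$, less a constant, a term of order $\sqrt t$ and a multiple of the distance $D_t$. At a bounded stopping time with mean $\mu$, the last two terms have mean $O(\sqrt\mu)$. They therefore cannot affect the leading constant. The complete argument is in Appendix A.3.

### 4.3 Second Moment versus Tail Bounds

Table 1 lists what replaces each part of the original cost proof. No part is delegated to a cited theorem. Beyond the one-line Lemma A.1, we use only Jensen's inequality and monotone convergence.

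Table 1: The two proofs of the response cost theorem.

| Difficulty | Anonymous (2026, Appendix C.3) | This note |
|---|---|---|
| Random discovery time | Prove that later responses are i.i.d. given the stopped history, then work conditionally | Lose at most two occurrences of the candidate |
| Random account weight | Bound the expected log rank using a geometric waiting time | Use $w_j\ge w_t$ for $j\le t$ |
| Countably many opponents | Finite set and pooled remainder, Hoeffding bounds, union bound | Use $\sum_xp_x(1-p_x)\le1$ |
| Passage to expected time | Bad events with a slack parameter, random cutoff, conditional tail sum, limit in the slack | Solve one quadratic inequality |

The shorter proof also gives more. The original remainder involves the number of opponents needed to cover all but a small part of the opposing mass, which $p$ and $q$ do not control. Bound (3) depends on the distribution only through $p$ and $q$. For fixed $\lambda$, it gives

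$$\mathbb E[\tau(\alpha)]\le\frac{\log(1/\alpha)}{\ell_\lambda}+O\Big(\sqrt{\log(1/\alpha)}\Big)\qquad\text{as }\alpha\downarrow0,$$

uniformly over all answer spaces and distributions with those two masses.

## 5 Discussion

Neither online discovery nor infinite support requires its own probabilistic argument in the cost theorem. Discovery is paid for on every path, and the total variance is at most one however the mass is spread.

The lower-order terms in (3) were chosen for brevity and are loose at practical levels. With $p=0.35$, $q=0.20$, $\lambda=1/4$, $v_\lambda=1/5$ and $\alpha=0.001$, the bound is about $2.1\times10^4$ responses. Anonymous (2026, Table 8) reports a simulated mean of about 424 at those masses and that level. The bound is therefore unsuitable for choosing a budget.

Like the original theorem, Theorem 4.2 covers only the uncapped process. We make no cost claim for a capped monitor or for delays caused by numerical confirmation.

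## AI USE STATEMENT

An AI system developed the proofs and wrote this note. The proofs have not been formally verified.

## APPENDIX

**Overview of Appendices.** Appendix A proves the stopping inequality and both theorems. Appendix B identifies the borrowed ideas and the nearest earlier results.

## A PROOFS

Every process below is, at time $t$, a function of $(X_1,\ldots,X_t)$. This vector takes countably many values, so adaptedness is automatic and $\tau=\tau(\alpha)$ is a stopping time. Throughout, $n\ge1$ is an integer and

$$\sigma=\min\{\tau,n\}.$$

### A.1 Bounded Stopping

We include the following standard form of optional stopping with its proof.

**Lemma A.1.** *Suppose each $Y_t$ is bounded and $\mathcal F_t$-measurable, and $\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]\le\kappa$ for a constant $\kappa$ and all $t\ge0$. Then $\mathbb E[Y_\sigma]\le Y_0+\kappa\,\mathbb E[\sigma]$.*

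*Proof.* Since $\{\tau>t\}\in\mathcal F_t$,

$$\mathbb E[Y_\sigma]-Y_0=\sum_{t=0}^{n-1}\mathbb E\big[\mathbb 1\{\tau>t\}(Y_{t+1}-Y_t)\big]\le\kappa\sum_{t=0}^{n-1}\mathbb P(\tau>t)=\kappa\,\mathbb E[\sigma].\qquad\square$$

### A.2 Anytime Validity

*Proof of Theorem 4.1.* If $m_c=0$, then almost surely no account opens and $E_t=1$ for all $t$. Otherwise choose $b\in\mathcal A_{1-c}$ with $p_b=m_{1-c}\ge m_c$.

In (1), replace $M_{t,j}$ by $N_t(b)-N_{T_j}(b)$, which is no larger. Call the resulting account $H_{t,j}(\lambda)$ and the resulting mixture $W_t$. Then $W_0=1$ and $0\le E_t\le W_t\le2^t$. An account with $j>K(t)$ equals one at both times $t$ and $t+1$, so

$$W_{t+1}-W_t=\sum_{j=1}^{K(t)}s_{t,j}\big(\mathbb 1\{X_{t+1}=R_j\}-\mathbb 1\{X_{t+1}=b\}\big),\qquad s_{t,j}=w_j\sum_{\lambda\in\Lambda}v_\lambda\lambda H_{t,j}(\lambda)\ge0 .$$

The first $t$ responses determine $K(t)$ and every $R_j$ and $s_{t,j}$ in this sum. Its conditional mean is therefore $\sum_{j\le K(t)}s_{t,j}(p_{R_j}-p_b)\le0$. Since $W_\sigma\ge1/\alpha$ on $\{\tau\le n\}$, Lemma A.1 with $\kappa=0$ gives

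$$\mathbb P(\tau\le n)\le\alpha\,\mathbb E[W_\sigma]\le\alpha .$$

Let $n\to\infty$. $\square$

### A.3 Response Cost

*Proof of Theorem 4.2.* Choose $a\in\mathcal A_c$ with $p_a=p$, and fix $\lambda\in\Lambda$ with $\ell_\lambda>0$. Let

$$D_t^2=\sum_{x\in\mathcal A}\big(N_t(x)-tp_x\big)^2,\qquad D_t\ge0 .$$

Then $D_t\le\sum_x(N_t(x)+tp_x)=2t$. No coordinate of a vector exceeds its norm, so

$$N_t(a)\ge tp-D_t,\qquad \max_{b\in\mathcal A_{1-c}}N_t(b)\le tq+D_t .\tag{5}$$

**A pathwise inequality.** For every $t\ge1$, a single term of (2) gives

$$E_{t-1}\ge w_tv_\lambda(1+\lambda)^{N_t(a)-2}(1-\lambda)^{tq+D_t}.\tag{6}$$

Indeed, if $a$ has appeared by time $t-1$, take its account $j$. Then $j<t$, so $w_j\ge w_t$. Also $C_{t-1,j}=N_{t-1}(a)-1\ge N_t(a)-2$, and $M_{t-1,j}\le tq+D_t$ by (5). If $a$ has not appeared, then $N_t(a)\le1$ and the right side of (6) is at most $w_tv_\lambda$. Account $t$ is unopened at time $t-1$ and supplies this amount.

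Now take logarithms in (6). Using (5), $w_t\ge1/(2t^2)$, $(1+\lambda)^2\le4$ and $\log t\le\sqrt t$, we get

$$\log E_{t-1}\ge\ell_\lambda t-L_\lambda D_t-2\sqrt t-\log(8/v_\lambda).\tag{7}$$

**A second moment.** Each coordinate $N_t(x)-tp_x$ has independent centered increments of variance $p_x(1-p_x)$. Summing the nonnegative conditional second moments over $x$ gives

$$\mathbb E[D_{t+1}^2\mid\mathcal F_t]=D_t^2+\sum_{x\in\mathcal A}p_x(1-p_x)\le D_t^2+1 .$$

Put $\mu=\mathbb E[\sigma]\le n$. Lemma A.1 with $\kappa=1$ yields $\mathbb E[D_\sigma^2]\le\mu$. By Jensen's inequality, both $\mathbb E[D_\sigma]$ and $\mathbb E[\sqrt\sigma]$ are at most $\sqrt\mu$.

**The quadratic inequality.** Since $1\le\sigma\le\tau$, we have $E_{\sigma-1}<1/\alpha$. Evaluate (7) at $t=\sigma$ and take expectations to obtain

$$\ell_\lambda\,\mu\le\log\frac{8}{\alpha v_\lambda}+(2+L_\lambda)\sqrt\mu .$$

For $u,r\ge0$, the inequality $y^2\le u+ry$ implies $y\le\sqrt u+r$. Dividing by $\ell_\lambda$ and taking $y=\sqrt\mu$ thus bounds $\mu$ by the right side of (3). Monotone convergence as $n\to\infty$ proves (3).

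Dividing (3) by $\log(1/\alpha)$ shows that the limit superior in (4) is at most $1/\ell_\lambda$. The infimum over $\lambda\in\Lambda$ with $\ell_\lambda>0$ gives (4). $\square$

## B EXTENDED RELATED WORK

We separate the results being reproved from the classical tools used to prove them.

### B.1 Sequential Certification of Votes

RESOLVE, its validity theorem and the limit (4) are due to Anonymous (2026). Bounding the mixture below by one account and one bet is also part of their proof. The fixed opponent in Appendix A.2 appears there and in Ota et al. (2026), and the last step of that proof is the usual derivation of Ville's inequality (Ville, 1939). For validity we claim only a more economical presentation.

Other cost results concern different procedures. CITE certifies a target supplied in advance. Its main stopping-time theorem is free of the number of categories and holds up to universal constants (Ota et al., 2026). Anand Jain et al. (2022) prove asymptotic optimality of a mode estimator on a finite category set. Singh and Ray Chowdhury (2026) also weight accounts by order of appearance, but test each answer's mass against a fixed threshold. Their certification-time proposition gives limits almost surely and in probability.

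### B.2 Stopped Sums and Expected Crossing Times

Truncating a crossing time and applying Wald's identity is a standard method of renewal theory (Lorden, 1970; Gut, 2009). Orabona (2026) uses bounded stopping to obtain sharp expected rejection times for betting mixtures on one bounded scalar payoff. Farrell (1964) studies first passage for vector random walks. Song and Fellouris (2016) and Liu and Song (2026) analyze the time until several walks all exceed their thresholds. These three works fix a finite number of walks, so applying them to RESOLVE would still require reducing the opponents to a finite set and handling discovery.

The closest argument we know is that of Hoeffding (1960), who seeks a lower bound on expected sample size. He bounds the expected maximum of two stopped sums by a drift term plus a square-root term from Wald's second-moment identity, then solves the resulting quadratic inequality. Appendix A.3 uses this pattern for an upper bound. Our estimate $\mathbb E[D_\sigma^2]\le\mathbb E[\sigma]$ is that identity summed over categories, and bounding a largest deviation by a Euclidean norm is likewise standard. Inequality (6) is what lets these tools prove the whole cost theorem, with no conditioning on discovery.
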